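\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A direct proof of identification with confounders missing not at random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Wang and Ding (2019) proved that the joint distribution of the treatment, confounders, outcome and missingness pattern is identifiable under outcome-independent missingness, positivity and bounded completeness. Their proof solves integral equations for the odds of missingness, converts the odds to probabilities, and reweights the complete cases. We prove the same theorem, under the same assumptions, without recovering the missing data mechanism. The difference of two candidate densities is a bounded multiple of the complete-case density, and completeness forces it to vanish. The same identity shows how far the completeness assumption can be weakened.

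\textit{Keywords}: Completeness; Identifiability; Outcome-independent missingness; Pattern-mixture model
\end{abstract}

\section{Introduction}

Adjustment for confounding requires the regression of the outcome on the treatment and confounders, together with the distribution of the confounders. When the confounders are missing not at random, the observed data need not determine either. Yang, Wang and Ding (2019), extending a result of Ding and Geng (2014) for discrete variables, studied missingness that is independent of the outcome given the treatment and confounders. Their main result, Theorem 2, identifies the full joint distribution under positivity and bounded completeness. We refer to their results by the numbers in the arXiv version.

Earlier arguments for results of this type first identify some form of the missing data mechanism and then rebuild the joint distribution from it. D'Haultf{\oe}uille (2010) worked with the inverse response probability. Yang et al.\ (2019) used the odds of each pattern against the complete pattern, as did Zuo et al.\ (2024) for a missing mediator. Miao et al.\ (2024) used a normalized odds ratio function. Nguyen et al.\ (2026) gave a simplified and unified account, based on a relation between two conditional odds of missingness.

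This note removes that intermediate target. Once the complete cases are held fixed, outcome-independent missingness is a linear constraint on the joint density. We can therefore subtract two candidate densities and apply completeness to the difference. The proof consists of one identity, and nothing has to be reconstructed afterwards. The original proof is not long, and ours appeals to completeness in the same way. The saving lies in the steps before and after that appeal, as Remark~\ref{rem:compare} details.

The ingredients are familiar. We use the pattern-mixture factorization of Little (1993). Recovering a marginal distribution from a mixture with known components is the standard argument in the literature on label shift; see Garg et al.\ (2020) for finitely many labels. Miller and Futoma (2023) pointed out that label shift is the same assumption as the conditional independence used for nonignorable missing data.

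\section{Setup and assumptions}

\subsection{Potential outcomes and causal effects}

Each unit has a treatment $A\in\{0,1\}$, confounders $X=(X_1,\ldots,X_p)$, integrable potential outcomes $Y(0)$ and $Y(1)$, and outcome $Y=Y(A)$. Write
\[
\tau(X)=E\{Y(1)-Y(0)\mid X\},\qquad \tau=E\{\tau(X)\},\qquad
\tau_{\mathrm{ATT}}=E\{\tau(X)\mid A=1\}.
\]
The following condition (Rosenbaum and Rubin, 1983) is needed only in \S\ref{sec:effects}.

\begin{assumption}[Unconfoundedness]\label{a:unc}
$\{Y(0),Y(1)\}\indep A\mid X$.
\end{assumption}

\subsection{Confounders with missing values}

The pattern $R\in\{0,1\}^p$ has $R_j=1$ when $X_j$ is recorded, so the complete cases have $R=1_p=(1,\ldots,1)$. Under pattern $r$, the recorded and unrecorded parts of $X$ are $X_r$ and $X_{\overline r}$. The observed data are $(A,X_R,Y,R)$. A quantity is identifiable if it takes the same value under any two distributions that satisfy the stated assumptions and give the observed data the same distribution.

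\begin{assumption}[Outcome-independent missingness]\label{a:oim}
$R\indep Y\mid(A,X)$.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
There is a constant $c>0$ with $\pr(R=1_p\mid A,X,Y)\geq c$ almost surely.
\end{assumption}

These are Assumptions 6 and 7 of Yang et al.\ (2019). The constant $c$ is unknown and may depend on the distribution.

As in that paper, $(A,X,Y,R)$ has a density $f(a,x,y,r)$ with respect to a product of $\sigma$-finite measures, each denoted by $\nu$, with counting measure for $A$ and $R$. Omitted arguments are integrated out. Relations between densities hold almost everywhere, and $0/0=0$.

\section{Nonparametric identification}

\subsection{Pattern-mixture representation}

We first write the two assumptions in terms of densities. Assumption~\ref{a:pos}, integrated over $y$, gives
\begin{equation}\label{eq:bound}
0\leq f(a,x,r)\leq f(a,x)\leq f(a,x,1_p)/c .
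\end{equation}
Thus complete cases occur at every $(a,x)$ at which any pattern occurs. Assumption~\ref{a:oim} says that all patterns have the same outcome density there:
\begin{equation}\label{eq:mix}
f(a,x,y,r)=f(a,x,r)\,f(y\mid a,x,1_p).
\end{equation}
The complete cases determine the second factor, so only the first is unknown.

\subsection{Bounded completeness and the joint distribution}

With finite supports the unknown factor has a closed form. This gives Proposition 1 of Yang et al.\ (2019) for every $p$. The general proof below does not rely on this case.

\begin{proposition}\label{prop:finite}
Let $X$ and $Y$ take values in given sets of sizes $q$ and $K$. Suppose that Assumption~\ref{a:oim} holds and that, for $a=0,1$, the $K\times q$ matrix $\Theta_a$ with $(y,x)$ entry $f(a,x,y,1_p)$ has rank $q$. Then $f$ is identifiable.
\end{proposition}

\begin{proof}
No column of $\Theta_a$ is zero, so every $f(a,x,1_p)$ is positive and \eqref{eq:mix} holds. Dividing each column by its sum gives a matrix $M_a$ of rank $q$ with entries $f(y\mid a,x,1_p)$. Let $u$ and $v$ be the vectors with entries $f(a,x,r)$ and $f(a,y,r)$. Summing \eqref{eq:mix} over $x$ gives $v=M_au$. Hence $u=(M_a^{\T}M_a)^{-1}M_a^{\T}v$, which depends only on the observed data distribution.
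\end{proof}

For general variables, Yang et al.\ (2019, Definition 1 and Assumption 8) replaced the rank condition by the following one.

\begin{definition}\label{def:comp}
A function $h(x,y)$ is bounded complete in $Y$ if every bounded measurable $g$ with $\int g(x)h(x,y)\de\nu(x)=0$ for almost all $y$ satisfies $g(X)=0$ almost surely.
\end{definition}

\begin{assumption}\label{a:comp}
For $a=0,1$, the function $f(a,x,y,1_p)$ is bounded complete in $Y$.
\end{assumption}

We can now prove their main theorem.

\begin{theorem}[Yang et al., 2019, Theorem 2]\label{thm:main}
If Assumptions \ref{a:oim}--\ref{a:comp} hold, then the joint distribution of $(A,X,Y,R)$ is identifiable.
\end{theorem}

\begin{proof}
Let $f$ and $f^*$ satisfy the assumptions and have the same observed data distribution. In particular, they agree when $r=1_p$. Fix $a$ and $r$, and put
\[
g(x)=\frac{f(a,x,r)-f^*(a,x,r)}{f(a,x,1_p)} .
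\]
By \eqref{eq:bound} for $f$ and for $f^*$, the function $g$ is bounded. By \eqref{eq:mix},
\begin{equation}\label{eq:key}
\begin{split}
f(a,x,y,r)-f^*(a,x,y,r)&=\{f(a,x,r)-f^*(a,x,r)\}\,f(y\mid a,x,1_p)\\
&=g(x)\,f(a,x,y,1_p).
\end{split}
\end{equation}
The left side integrates to zero over $x$, because $(A,Y,R)$ is always observed. Assumption~\ref{a:comp} gives $g(X)=0$ almost surely, and then \eqref{eq:key} gives $f=f^*$.
\end{proof}

\begin{remark}\label{rem:compare}
The original proof introduces the odds $\xi_{ra}(x)=\pr(R=r\mid a,x)/\pr(R=1_p\mid a,x)$ and has five steps. It (i) derives an integral equation for $\xi_{ra}$ over the missing coordinates, as a separate theorem; (ii) integrates again over the observed coordinates; (iii) applies completeness to the difference of two solutions; (iv) normalizes the odds across patterns to obtain the missing data mechanism; and (v) recovers the joint density by inverse probability weighting. Our $g$ equals $\xi_{ra}-\xi^*_{ra}$, so step (iii) is common to both proofs. Identity \eqref{eq:key} replaces (i) and (ii) without partitioning $X$. Steps (iv) and (v) disappear, because the left side of \eqref{eq:key} is already the quantity that must be shown to vanish.
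\end{remark}

\begin{remark}
Densities are only a notational convenience. In their absence, read $f(y\mid a,x,1_p)$ as a regular conditional distribution and $g$ as a Radon--Nikodym derivative, which exists and is bounded by \eqref{eq:bound}. Then \eqref{eq:key} is an identity between signed measures in $(x,y)$, and its $Y$-margin gives $E\{g(X)\mid A=a,Y,R=1_p\}=0$, the premise of bounded completeness.
\end{remark}

\subsection{Formulas for average causal effects}\label{sec:effects}

Identification of the causal effects follows by the usual adjustment argument.

\begin{theorem}[Yang et al., 2019, Theorem 3]\label{thm:effects}
If Assumptions \ref{a:unc}--\ref{a:comp} hold, then $\tau(X)$, $\tau$ and $\tau_{\mathrm{ATT}}$ are identifiable, with
\begin{gather}
\tau(X)=E(Y\mid A=1,X,R=1_p)-E(Y\mid A=0,X,R=1_p),\label{eq:cate}\\
\tau=\sum_{a=0}^1\int\tau(x)f(a,x)\de\nu(x),\qquad
\tau_{\mathrm{ATT}}=\int\tau(x)\frac{f(A=1,x)}{\pr(A=1)}\de\nu(x),\label{eq:ate}
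\end{gather}
where $f(a,x)=f(a,x,1_p)/\pr(R=1_p\mid A=a,X=x)$.
\end{theorem}

\begin{proof}
Let $g$ be the indicator of $\{x:\pr(A=a\mid X=x)=0\}$. Then $g(x)f(a,x,y,1_p)=0$, so Assumption~\ref{a:comp} gives $\pr(A=a\mid X)>0$ almost surely. Assumption~\ref{a:unc} and \eqref{eq:mix} now give
\[
E\{Y(a)\mid X\}=E(Y\mid A=a,X)=E(Y\mid A=a,X,R=1_p),
\]
which proves \eqref{eq:cate}. The formulas in \eqref{eq:ate} restate the definitions of $\tau$ and $\tau_{\mathrm{ATT}}$, and the expression for $f(a,x)$ is the definition of conditional probability. Theorem~\ref{thm:main} identifies every term in them.
\end{proof}

\section{Identification under a weaker condition}

The proof of Theorem~\ref{thm:main} ignores the confounders recorded for incomplete cases. Keeping them leads to a weaker condition. It is the uniqueness condition implicit in equation (3) of Yang et al.\ (2019), and is analogous to the completeness given fully observed covariates in Zuo et al.\ (2024).

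\begin{assumption}\label{a:weak}
For each $a$ and $r\neq1_p$ with $\pr(A=a,R=r)>0$, every bounded measurable $g$ such that
\begin{equation}\label{eq:weak}
\int g(x)f(a,x,y,1_p)\de\nu(x_{\overline r})=0\quad\text{for almost all }(x_r,y)
\end{equation}
satisfies $g(x)f(a,x,1_p)=0$ almost everywhere.
\end{assumption}

Integrating \eqref{eq:weak} over $x_r$ shows that Assumption~\ref{a:comp} implies Assumption~\ref{a:weak}. The next result shows that Assumption~\ref{a:weak} is the weakest sufficient condition that involves only the complete-case density and the distribution of $(A,R)$.

\begin{theorem}\label{thm:sharp}
Consider the model defined by Assumptions \ref{a:oim} and \ref{a:pos}, and let $f$ belong to it.

(i) If $f$ satisfies Assumption~\ref{a:weak}, no other member of the model has the same observed data distribution.

(ii) Otherwise, the model contains two distinct densities that have the same observed data distribution as each other, and the same complete-case density and distribution of $(A,R)$ as $f$.
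\end{theorem}

\begin{proof}
For (i), let $f^*$ be a member with the same observed data distribution. The two densities agree when $r=1_p$ or $\pr(A=a,R=r)=0$. For any other $(a,r)$, integrating \eqref{eq:key} over $x_{\overline r}$ gives \eqref{eq:weak}. Assumption~\ref{a:weak} then makes the right side of \eqref{eq:key} zero.

For (ii), let $(a,r,g)$ violate Assumption~\ref{a:weak}. As is standard for mixtures (Yakowitz and Spragins, 1968), split $g=g^+-g^-$ into its positive and negative parts. Integrating \eqref{eq:weak} over $(x_r,y)$ shows that the two integrals $\int g^{\pm}(x)f(a,x,1_p)\de\nu(x)$ have a common value $m$, and $m>0$ by the choice of $g$. Put $t=\pr(A=a,R=r)/m$. Change $f$ at this pair $(a,r)$ only, setting
\[
f^{\pm}(a,x,y,r)=t\,g^{\pm}(x)f(a,x,y,1_p).
\]
Both $f^+$ and $f^-$ are probability densities with the same complete cases and distribution of $(A,R)$ as $f$. Both factorize as in \eqref{eq:mix}, so they satisfy Assumption~\ref{a:oim}. Both satisfy Assumption~\ref{a:pos} with constant $(1/c+t\sup|g|)^{-1}$. Their difference at $(a,r)$ is $t\,g(x)f(a,x,y,1_p)$, which is nonzero but integrates to zero over $x_{\overline r}$. They are therefore distinct and have the same observed data distribution.
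\end{proof}

\begin{example}
Let $A,R,X_1,X_2,\epsilon$ be independent, with $A$ uniform on $\{0,1\}$, $R$ uniform on $\{(1,1),(1,0),(0,1)\}$, and the last three having the standard normal density $\phi$. Let $Y=X_1+X_2+\epsilon$. Assumptions \ref{a:oim} and \ref{a:pos} hold. Assumption~\ref{a:comp} fails, because $E\{\mathrm{sign}(X_1-X_2)\mid Y\}=0$ by symmetry. For $r=(1,0)$, however, \eqref{eq:weak} says that the convolution of the integrable function $g(x_1,\cdot)\phi$ with $\phi$ vanishes for almost every $x_1$. The Fourier transform of $\phi$ has no zeros, so $g=0$ almost everywhere. The pattern $(0,1)$ is symmetric. Hence Assumption~\ref{a:weak} holds, and Theorem~\ref{thm:sharp} identifies the joint distribution.
\end{example}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \textit{Journal of Econometrics} 154, 1--15.
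\item Ding, P. and Geng, Z. (2014). Identifiability of subgroup causal effects in randomized experiments with nonignorable missing covariates. \textit{Statistics in Medicine} 33, 1121--1133.
\item Garg, S., Wu, Y., Balakrishnan, S. and Lipton, Z. C. (2020). A unified view of label shift estimation. arXiv:2003.07554.
\item Little, R. J. A. (1993). Pattern-mixture models for multivariate incomplete data. \textit{Journal of the American Statistical Association} 88, 125--134.
\item Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E. J. and Geng, Z. (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. \textit{ACM/IMS Journal of Data Science} 1. Earlier versions: arXiv:1509.02556.
\item Miller, A. C. and Futoma, J. (2023). Label shift estimators for non-ignorable missing data. arXiv:2310.18261.
\item Nguyen, T. Q., Nabi, R., Yang, F., Ringlein, G. V. and Stuart, E. A. (2026). Self-separated and self-connected models for mediator and outcome missingness in mediation analysis. arXiv:2411.07221, version of April 2026.
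\item Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \textit{Biometrika} 70, 41--55.
\item Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. \textit{Annals of Mathematical Statistics} 39, 209--214.
\item Yang, S., Wang, L. and Ding, P. (2019). Causal inference with confounders missing not at random. \textit{Biometrika} 106, 875--888. arXiv:1702.03951.
\item Zuo, S., Ghosh, D., Ding, P. and Yang, F. (2024). Mediation analysis with the mediator and outcome missing not at random. \textit{Journal of the American Statistical Association}. arXiv:2212.05577.
\end{list}

\end{document}
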